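# The Sharp Complexity Threshold for Underdetermined Binary Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a $d\times n$ matrix with entries 0 or 1, where $d<n$. The minimum Kolmogorov complexity solution (MKCS) estimates an input $x$ from $y=Ax$ by the simplest solution of the system. Donoho, Kakavand and Mammen showed that for most $A$ it recovers every input of complexity up to about $d/2$. This paper shows that the true threshold is asymptotic to
$$\tau=\frac{dn}{4(n-d)}\,\log_2\frac{d}{\log_2 n}$$
whenever $n-d=\omega(\log d)$ and $\log n=o(d)$. Almost every binary matrix attains this level, and no binary matrix does asymptotically better. A second threshold lies at $2\tau$. Below it, each input is recovered by almost every matrix. Above it, every matrix fails on a constant fraction of the inputs. Finally, we treat nearly square and exponentially wide matrices, and we determine how short the description of a good matrix can be.

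## I. INTRODUCTION

Pooled tests, coin weighings and compressive measurements all report sums of selected coordinates of an unknown vector. When there are fewer sums than coordinates, many vectors fit the data and a rule is needed to choose among them. A rule that presupposes no particular structure is to choose the vector with the shortest description. How long may the description of the input be before this rule goes wrong?

Donoho, Kakavand and Mammen [1] posed this question for $d\times n$ binary matrices. They proved that most such matrices recover all inputs of complexity $d/2-\omega(1)$. For $d<n/\log n$, they also proved that some input of complexity $O(d\log n)$ defeats a constant fraction of the matrices. They asked for a converse in which a constant fraction of the *inputs* is lost.

We find the threshold with its leading constant, and we prove such a converse at the optimal level. For example, the threshold is asymptotic to $\frac14d\log d$ for $n=d^2$, to $\frac12d\log d$ for $n=2d$, and to $\frac14d^{3/2}\log d$ for $n-d\sim\sqrt d$.

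Section II fixes notation. Section III proves the recovery theorem and the matching converse, and then treats the two extreme ranges of $n$. Section IV concerns matrices with short descriptions. Section V compares the results with earlier work.

## II. PRELIMINARIES

Logarithms are to base 2. Limits are taken as $d\to\infty$ with $n=n(d)>d$. We write
$$m=n-d,\qquad u=\frac d{\log n},\qquad \tau=\frac{dn}{4m}\log u .$$
A random $A$ is uniform on $\{0,1\}^{d\times n}$, and $\mathcal N(A)$ is its real null-space. An event holds *with high probability* (w.h.p.) if its probability tends to 1.

As in [1], we fix a universal prefix-free machine. The complexity $K(x)$ is the length of the shortest binary program that prints $x\in\mathbb R^n$ when given $n$. It is infinite if some coordinate has no terminating binary expansion. Complexities of integers and matrices are also conditioned on $n$. See [2] for background. Put
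$$S_k=\{x\in\mathbb R^n:K(x)\le k\}.$$
Kraft's inequality gives $|S_k|\le2^k$.

Given $y=Ax$, the *MKCS* $\hat x$ minimizes $K(z)$ subject to $Az=y$. Ties are broken by any rule depending on $y$ and $A$. The input is *recovered* if $\hat x=x$.

*Definition 1:* $K^*(A)$ is the largest integer $k$ such that every input in $S_k$ is recovered. The *complexity threshold* is the typical value of $K^*(A)$ for a random $A$.

Every input in $S_k$ is recovered if and only if $A$ is injective on $S_k$. Indeed, any competitor of an input in $S_k$ also lies in $S_k$, and two inputs with the same output cannot both be recovered.

For $b$ uniform on $\{0,1\}^n$, let
$$q(v)=P\{b\cdot v=0\},\qquad q_p(w)=P\{b\cdot w\equiv0\pmod p\},$$
where $v$ is real, $p$ is prime, and $w$ has coordinates in $\mathbb Z$ or $\mathbb F_p$. The Erdős–Littlewood–Offord inequality [3] states that if $v$ has at least $s\ge1$ non-zero coordinates, then
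$$q(v)\le\gamma_s:=2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,\ s^{-1/2}\}.\tag{1}$$

## III. THE THRESHOLD FOR BINARY MATRICES

Theorem 1 below gives recovery, and Theorem 2 is its converse. Under the hypotheses of Theorem 1, they show together that $K^*(A)/\tau\to1$ in probability.

*Theorem 1:* Suppose that $n-d=\omega(\log d)$ and $\log n=o(d)$, and fix $\varepsilon\in(0,1)$.

(a) W.h.p., $K^*(A)\ge(1-\varepsilon)\tau$.

(b) $P\{\hat x\ne x\}\to0$, uniformly over inputs with $K(x)\le(2-\varepsilon)\tau$.

The proof rests on five lemmas. The first reduces the problem to bounding $q$ on the null-space, and the others supply that bound.

*Lemma 1:* Let $E$ be the event that every non-zero $v\in\mathcal N(A)$ has $q(v)\le q_0$. Then
$$P\{E,\ A\text{ is not injective on }S_k\}\le4^kq_0^d .$$
Moreover, $P\{E,\ \hat x\ne x\}\le2^kq_0^d$ for each $x\in S_k$.

*Proof:* On $E$, distinct $x,z\in S_k$ can have $Ax=Az$ only if $q(x-z)\le q_0$. For each such pair, $P\{Ax=Az\}=q(x-z)^d\le q_0^d$. Sum over these pairs, or over $z$ alone when $x$ is fixed. ∎

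The next argument is standard in the study of singular random matrices (see [4]).

*Lemma 2:* For $s\le d$, the probability that $A$ has a minimal linearly dependent set of $s$ columns is at most $(nd)^s\gamma_s^{d-s+1}$. If $u\to\infty$, then w.h.p. every non-zero $v\in\mathcal N(A)$ has $q(v)\le2u^{-1/2}$.

*Proof:* Such columns form a matrix of rank $s-1$ whose null vector has no zero coordinate. Some $s-1$ of its rows determine this vector up to scale. Fix the columns and these rows, in at most $(nd)^s$ ways, and condition on their common entries. By (1), each remaining row is orthogonal to the vector with probability at most $\gamma_s$. This proves the first claim.

For $s\le u/4$ we have $(nd)^s\le2^{d/2}$ and $s\le d/4$, so the bound is at most $2^{-d/4}$. Hence w.h.p. every non-zero null vector has more than $u/4$ non-zero coordinates. Now apply (1). ∎

Lemma 2 will suffice when $n/d$ is large. To obtain the factor $n/m$, we count null vectors modulo a prime, as in [5], [6]. We choose the prime to suit the vector, so that $pq_p$ is only polynomially large even when $q$ is extremely small.

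*Lemma 3:* Let $n$ be large, let $A$ be binary, and let $0\ne v\in\mathcal N(A)$. There are a non-zero integer vector $w\in\mathcal N(A)$ and a prime $p$ such that
$$q(v)\le q(w)\le q_p(w)\le2q(w),\qquad \frac{n^3}{q(w)}\le p\le\frac{2n^3}{q(w)} .$$

*Proof:* The binary vectors orthogonal to $v$ span a proper subspace. Choose a basis from among them, and add standard basis vectors until there are $n-1$ independent binary vectors. Let $w\ne0$ be the vector of their signed maximal minors. Every binary vector orthogonal to $v$ is orthogonal to $w$, so $Aw=0$ and $q(w)\ge q(v)$. For binary $b$, the number $b\cdot w$ is an $n\times n$ binary determinant, so $|b\cdot w|\le n^n$.

Put $Q=n^3/q(w)$. A non-zero value of $b\cdot w$ has at most $n\log n/\log Q$ prime divisors in $[Q,2Q]$. By the prime number theorem, this interval contains at least $cQ/\log Q$ primes, for an absolute $c>0$. The average of $q_p(w)-q(w)\ge0$ over these primes is therefore at most $n\log n/(cQ)\le q(w)$. ∎

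The following count uses Halász's level sets [7] and their dual sets, as in Nguyen and Vu [8]. The idea of describing the dual set by a random sample is from Campos, Mattos, Morris and Morrison [6]. They sample coordinates, whereas we sample $O(\log n)$ frequencies.

*Lemma 4:* Fix $\delta\in(0,1/100)$ and let $n$ be large. Put $M=n^{7/2}/\log n$ and $r=\lceil32\ln M\rceil$. For a prime $p$ with $M\le p\le e^{\delta n}$, the number of $w\in\mathbb F_p^n$ with $q_p(w)\ge n^3/p$ is at most
$$10^n\,p^{n+r}M^{-(1-80\delta)n}.$$

*Proof:* Fix such a $w$. Let $\|\cdot\|$ denote distance to the nearest integer, and set
$$f(\theta)=\sum_{i=1}^n\|\theta w_i/p\|^2,\qquad L_t=\{\theta\in\mathbb F_p:f(\theta)\le t\},\qquad L=L_{\delta n}.$$

We first show that $|L|\ge M$. This is clear if $L=\mathbb F_p$, so suppose otherwise. For $0<t\le\delta n$, let $\ell=\lfloor\sqrt{\delta n/t}\rfloor$. Since $\sqrt f$ is subadditive, the $\ell$-fold sumset of $L_t$ lies in $L$. The Cauchy–Davenport inequality gives $|L|\ge\ell(|L_t|-1)$, and so $|L_t|\le1+2|L|\sqrt{t/(\delta n)}$. Fourier inversion and the bound $|\cos\pi y|\le e^{-\|y\|^2}$ now yield
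$$n^3\le pq_p(w)\le\sum_\theta e^{-f(\theta)}=\int_0^\infty|L_t|e^{-t}\,dt\le1+\frac{2|L|}{\sqrt{\delta n}}+pe^{-\delta n}.$$
Thus $|L|\ge(n^3-2)\sqrt{\delta n}/2\ge M$.

For $a\in\mathbb F_p$, let $g(a)$ be the average of $\cos(2\pi\theta a/p)$ over $\theta\in L$. Parseval's identity gives $\sum_ag(a)^2\le p/|L|$. Hence at most $4p/M$ elements have $g(a)\ge1/2$. Draw $\theta_1,\dots,\theta_r$ independently and uniformly from $L$, and put
$$G(a)=\frac1r\sum_{j=1}^r\cos(2\pi\theta_ja/p),\qquad B=\{a:G(a)\ge3/4\}.$$
If $g(a)<1/2$, Hoeffding's inequality gives $P\{a\in B\}\le e^{-r/32}\le1/M$. So some choice of the $\theta_j\in L$ has $|B|\le5p/M$.

Since $1-\cos2\pi y\le20\|y\|^2$, this choice also satisfies
$$\sum_{i=1}^n(1-G(w_i))\le20\delta n .$$
All terms are non-negative, so at most $80\delta n$ coordinates of $w$ lie outside $B$.

The tuple $(\theta_1,\dots,\theta_r)$ determines $B$ and has at most $p^r$ possible values. The set $I$ of exceptional coordinates has at most $2^n$ possible values. Given both, the number of possible $w$ is at most
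$$p^{|I|}(5p/M)^{n-|I|}\le5^np^nM^{-(1-80\delta)n}.$$
Multiplying the three counts proves the lemma. ∎

*Lemma 5:* Fix $\varepsilon\in(0,1)$. Suppose that $u\to\infty$ and $m\ge(1000/\varepsilon)\log d$. Then w.h.p. every non-zero $v\in\mathcal N(A)$ satisfies
$$q(v)\le q_0:=u^{-(1-\varepsilon)n/(2m)}.$$

*Proof:* By Lemma 2, we may work on the event that $q\le2u^{-1/2}$ for all non-zero null vectors.

*Case 1: $n\ge2d/\varepsilon$.* Here $(1-\varepsilon)n/m\le(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. So $2u^{-1/2}\le q_0$ for large $u$.

*Case 2: $n<2d/\varepsilon$.* Put $\delta=\varepsilon/1000$ and $Q_0=2n^3/q_0$, and take $M$ and $r$ from Lemma 4. Since $u\le d$ and $m\ge\delta^{-1}\log d$, for large $n$ we have
$$\log Q_0\le1+3\log n+\delta n/2\le\delta n .$$

Suppose that some non-zero null vector has $q(v)>q_0$. Take $w$ and $p$ from Lemma 3. Then $q_0<q(w)\le2u^{-1/2}$. As $u\ge\varepsilon n/(2\log n)$, we obtain
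$$M\le\tfrac12n^3\sqrt u\le p\le Q_0,\qquad \frac{n^3}p\le q_p(w)\le\frac{4n^3}p,\qquad Aw\equiv0\pmod p .$$
For a fixed prime and a fixed residue vector satisfying the first two conditions, the third has probability at most $(4n^3/p)^d$. By Lemma 4 and a union bound over $p\le Q_0$, the probability that such a pair exists is at most
$$40^n\,Q_0^{r+1}\,Q_0^m\,n^{3d}\,M^{-(1-80\delta)n}.\tag{2}$$
For large $n$ we have $r+1\le80\log n$, so $Q_0^{r+1}\le n^{80\delta n}$. Also
$$Q_0^m\le2^nn^{3m+(1-\varepsilon)n/2},\qquad M^{-(1-80\delta)n}\le(\log n)^nn^{-7n/2+280\delta n}.$$
Since $d+m=n$, the quantity (2) is at most $\big(80\,n^{360\delta-\varepsilon/2}\log n\big)^n$. This tends to zero because $360\delta<\varepsilon/2$. ∎

Theorem 1 now follows.

*Proof of Theorem 1:* Apply Lemma 5 with $\varepsilon/4$ in place of $\varepsilon$. The event $E$ of Lemma 1 then holds w.h.p., with $q_0^d=2^{-(2-\varepsilon/2)\tau}$. For (a), take $k=\lceil(1-\varepsilon)\tau\rceil$, so that $4^kq_0^d\to0$. For (b), take $k=\lfloor(2-\varepsilon)\tau\rfloor$, so that $2^kq_0^d\to0$. ∎

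### A. Strong Converse

Neither constant in Theorem 1 can be raised, even by designing the matrix.

*Theorem 2:* Suppose that $\log n=o(d)$, and fix $\varepsilon>0$. For large $d$, **every** $A\in\{0,1\}^{d\times n}$ has the following properties.

(a) $K^*(A)\le(1+\varepsilon)\tau$.

(b) For every integer $k\ge(2+\varepsilon)\tau$, MKCS fails on at least a fraction $\eta$ of $S_k$. Here $\eta>0$ depends only on the universal machine.

For the proof we define a set $T_j\subset\mathbb Z^n$ of $2^j$ inputs by encoding the strings of $j$ bits.

- If $j\le\sqrt n$, put $a=\lfloor\frac12\log n\rfloor$. Cut the string into $s=\lceil j/a\rceil$ pieces of at most $a$ bits. Each piece gives the position of a single 1 in its own block of $2^a$ coordinates. The blocks fit because $s2^a\le n$.
- If $j>\sqrt n$, cut the string into $s=\min(j,n)$ pieces of at most $\lceil j/n\rceil$ bits. Each piece, read as an integer, gives one coordinate.

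The cuts are made by a fixed rule, and unused coordinates are zero. The encoding is injective and computable from $n$ and $j$ alone.

The next lemma adapts the concentration argument from coin weighing [9] and the pigeonhole proof of Siegel's lemma (see [10]).

*Lemma 6:* Suppose that $u\to\infty$, and fix $\varepsilon>0$. For large $d$, every $j\ge(2+\varepsilon)\tau$ and every binary $A$ satisfy $|A(T_j)|\le\frac34\,2^j$.

*Proof:* Let $X$ be uniform on $T_j$. The pieces are independent, so each coordinate of $AX$ has variance at most $\sigma^2$. Here $\sigma=\sqrt s$ in the first encoding, and $\sigma=2^{j/n}\sqrt s$ in the second. By Markov's inequality, at least half of $T_j$ is mapped into a ball of radius $\sigma\sqrt{2d}$.

Placing a unit cube around each integer point shows that this ball contains at most
$$(2\pi e/d)^{d/2}\big(\sigma\sqrt{2d}+\sqrt d/2\big)^d\le(8\sigma)^d$$
integer points. Hence $|A(T_j)|\le2^{j-1}+(8\sigma)^d$. With $t=j/d$, it suffices to show that $\log\sigma+5\le t$.

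Put $\beta=m/n$. The hypothesis on $j$ reads
$$\tfrac12\log u\le\frac{\beta t}{1+\varepsilon/2}.\tag{3}$$
In particular $\beta t\to\infty$, and the estimates below are uniform in $j$.

*Case 1: $j\le\sqrt n$.* For large $n$ we have $a\ge\frac13\log n$, so $s\le4tu$. By (3),
$$\log\sigma+5\le\tfrac12\log u+\tfrac12\log t+6\le t .$$

*Case 2: $j>\sqrt n$.* Since $j/n=(1-\beta)t$, we need $\frac12\log s+5\le\beta t$.

If $n\le2d$, then $\log s\le\log2d=(1+o(1))\log u$, and (3) suffices.

If $n>2d$, then $\beta>1/2$, so $\log t=o(\beta t)$. Also $j=tu\log n<2tu\log j$. Thus $\log s\le\log j\le(1+o(1))(\log u+\log t)$, and again (3) suffices. ∎

*Proof of Theorem 2:* (a) Let $j=\lceil(2+\varepsilon)\tau\rceil$. A group of $\nu$ inputs with a common output contains at least $(\nu-1)/2$ disjoint pairs. So by Lemma 6, for each $A$ the set $T_j$ contains at least $2^j/8$ disjoint pairs with equal outputs.

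Form $Y\subset T_j$ by keeping each element independently with probability $\alpha=4\sqrt{dn}\,2^{-j/2}$. This is less than 1 for large $d$, since $\log n=o(\tau)$. A given $A$ is injective on $Y$ with probability at most
$$\exp(-\alpha^22^j/8)=e^{-2dn}.$$
There are only $2^{dn}$ binary matrices, and $|Y|\le2\alpha2^j$ with probability at least $1/2$. Hence there is a set $Y\subset T_j$ of size at most $8\sqrt{dn}\,2^{j/2}$ on which no binary $d\times n$ matrix is injective.

Given $n$, $d$ and $j$, exhaustive search finds the first such set. Each of its elements therefore has complexity at most
$$\log|Y|+O(\log d+\log j)\le j/2+O(\log n+\log j)\le(1+\varepsilon)\tau .$$
This proves (a).

(b) We use Chaitin's counting bound [11] in the form
$$|S_k|\le c_1\,2^{k-K(k)}.\tag{4}$$
To see it, note that the numbers $2^{-k}|S_k|$ are lower semicomputable given $n$, and that their sum over $k$ is $\sum_x2^{1-K(x)}\le2$. The coding theorem [2] says that any such sequence is $O(2^{-K(k)})$.

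Let $j=k-K(k)-c_2$ for a large integer constant $c_2$. Consider a program consisting of a fixed header, a shortest program for $k$, and $j$ further bits. The header simulates the program for $k$, and so learns both $k$ and $K(k)$. It then computes $j$, reads $j$ bits, and prints the corresponding element of $T_j$. The header has length $O(\log c_2)$, which is at most $c_2$ if $c_2$ is large. Thus $T_j\subset S_k$.

Since $K(k)=O(\log k)$, we have $j\ge(2+\varepsilon/2)\tau$ for large $d$. At most one input is recovered from each output. By Lemma 6, at least $2^{j-2}$ elements of $T_j$ are not recovered. By (4), they form at least a fraction $\eta=2^{-c_2-2}/c_1$ of $S_k$. ∎

### B. Nearly Square and Exponentially Wide Matrices

The behavior changes at both ends of the range of Theorem 1. For $i\ge1$, put
$$h_i=\log\frac{4^i}{\binom{2i}i},\qquad\lambda_i=\frac{h_i}{2i},$$
and set $h_0=0$ and $\lambda_0=\infty$. The increments $h_i-h_{i-1}=\log\frac{2i}{2i-1}$ decrease strictly to zero, and hence so do the $\lambda_i$.

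*Theorem 3:*

(a) If $n-d\le C\log d$ for a constant $C$, then w.h.p. $K^*(A)=\Theta(d^2)$.

(b) Fix $i\ge1$ and $\varepsilon>0$. If $\log n\le(\lambda_{i-1}-\varepsilon)d$, then w.h.p. $K^*(A)\ge h_id/2-\log d$. If $\log n\ge(\lambda_i+\varepsilon)d$, then w.h.p. $K^*(A)\le h_id/2+O(\log d)$.

*Proof:* (a) From the first $d+1$ columns one can compute a non-zero integer null vector. Its positive and negative parts are distinct inputs with the same output. Hence every binary $A$ satisfies
$$K^*(A)\le d^2+O(d).\tag{5}$$

For the lower bound we may assume $C\ge2000$. Append random columns until there are $d+\lceil C\log d\rceil$ in all. Padding a null vector with zeros does not change $q$. Lemma 5 with $\varepsilon=1/2$, applied to the enlarged matrix, shows that w.h.p. every non-zero $v\in\mathcal N(A)$ has $q(v)\le2^{-d/(5C)}$. Lemma 1 then gives $K^*(A)\ge d^2/(11C)$ w.h.p.

(b) Note that $\gamma_{2l-1}=\gamma_{2l}=2^{-h_l}$. Under the first hypothesis, for $l<i$ and $s\in\{2l-1,2l\}$, the bound of Lemma 2 is at most
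$$d^{O(1)}2^{2l(\log n-\lambda_ld)}\to0 .$$
So w.h.p. every non-zero null vector has at least $2i-1$ non-zero coordinates, and hence $q\le2^{-h_i}$. Lemma 1 gives the lower bound.

For the upper bound, put $s=2i$ and $N=2^{\lceil\lambda_id+c_3\log d\rceil}$, with $c_3$ large in terms of $i$. Divide the first $sN\le n$ columns into $s$ blocks of size $N$. Complement all entries of the last $i$ blocks, which preserves their distribution.

Let $W$ be the set of binary $s$-tuples with exactly $i$ ones. Fix a $d\times s$ matrix with rows in $W$, in which each element of $W$ occurs $d/|W|+O(1)$ times. Let $\mathcal T$ be its orbit under row permutations. For $J\subset\{1,\dots,s\}$, let $\mathcal T_J$ be the set of restrictions of these matrices to the columns in $J$.

By Stirling's formula, $\log|\mathcal T_J|=dH_J+O(\log d)$, where $H_J$ is the entropy of the $J$-coordinates of a uniform element of $W$. By symmetry, $H_J$ depends only on $|J|$. It is concave in $|J|$ because conditioning reduces entropy. Thus $H_J\ge(|J|/s)\log|W|=|J|(1-\lambda_i)$, and
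$$\mu_J:=2^{-d|J|}|\mathcal T_J|\ge d^{-O(1)}2^{-\lambda_id|J|}.$$

Let $Z$ count the choices of one column from each block that form a matrix in $\mathcal T$. Then $EZ=N^s\mu$, where $\mu=2^{-ds}|\mathcal T|$. All elements of $\mathcal T_J$ have equally many extensions in $\mathcal T$. So two choices that agree in exactly the blocks of $J$ both succeed with probability $\mu^2/\mu_J$. There are at most $N^{2s-|J|}$ such pairs, and therefore
$$\frac{\operatorname{Var}Z}{(EZ)^2}\le\sum_{J\ne\emptyset}\frac1{N^{|J|}\mu_J}\to0 .$$
Hence $Z>0$ w.h.p. Undoing the complementation, we find $i$ columns with the same sum as $i$ other columns. The two indicator vectors have the same output, and each has complexity at most $i\log N+O(\log d)=h_id/2+O(\log d)$. ∎

Thus if $(\log n)/d\to\lambda\in(\lambda_i,\lambda_{i-1})$, the threshold is $h_id/2+O(\log d)$. Its leading term is a step function of $\lambda$, whose first steps are shown, rounded, in Table I. The level $d/2$ of [1] is the last step, reached when $n$ passes $2^{d/2}$.

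| $\lambda$ | $(0.280,\,0.354)$ | $(0.354,\,0.5)$ | $(0.5,\,\infty)$ |
|---|---|---|---|
| limit of $K^*(A)/d$ | $0.839$ | $0.708$ | $0.5$ |

TABLE I

## IV. RECOVERY FOR MATRICES WITH SHORT DESCRIPTIONS

On the evidence of matrices built from Walsh functions, it was suggested in [1] that easily described matrices cannot reach complexity of order $d$. Standard arguments of algorithmic information theory give a precise form of this statement.

*Theorem 4:* Every binary $A$ satisfies $K^*(A)\le K(A)+O(1)$. Conversely, if some binary $d\times n$ matrix has $K^*\ge k$, then one such matrix has $K(A)\le k+O(\log d)$.

*Proof:* From $A$ one can compute two distinct inputs with the same output, as in the proof of (5). This gives the first claim.

For the second, (5) shows that $d$ and $k$ can be specified in $O(\log d)$ bits. A further $k+1$ bits specify $|S_k|$. Run all programs of length at most $k$ in parallel until $|S_k|$ distinct $n$-tuples have been printed. Then output the first binary $d\times n$ matrix that is injective on them. ∎

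Under the hypotheses of Theorem 1, the simplest matrices that attain the threshold therefore have complexity $(1+o(1))\tau$. This description does not give an efficient construction.

## V. DISCUSSION AND CONCLUSION

The closest continuation of [1] is minimum complexity pursuit, due to Jalali and Maleki [12] and to Jalali, Maleki and Baraniuk [13]. It recovers real signals approximately, using the complexity of their quantizations. The guarantee in [13] for general subgaussian matrices again requires a complexity of $O(d)$ bits. Exact recovery has no threshold for Gaussian matrices, since one Gaussian row is almost surely injective on the countable set of inputs of finite complexity.

The scale $d\log d$ is familiar from coin weighing [9] and quantitative group testing (see [14]). Those problems concern binary inputs, whereas $S_k$ also contains vectors with enormous or very finely specified entries. The exponents $h_i$ of Theorem 3 also appear in random coding bounds for binary $B_i$ codes (see [15]).

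For $n/d\to\infty$, Theorem 1 needs only the classical tools in Lemma 2, and Theorem 2 shows that the resulting constant is optimal over all binary matrices. For $n=O(d)$ more is needed. Here the closest result is the theorem of Rudelson and Vershynin on random subspaces [16, Theorem 4.3]. For centered entries, it bounds the concentration probabilities of null vectors at the scale $n^{-1/2}e^{-cn/m}$. Through Lemma 1, that scale corresponds to complexity about $\frac14d\log d+c'dn/m$. Lemma 5 improves the scale to $d^{-(1/2-o(1))n/m}$ for binary entries and $m=\omega(\log d)$, and Theorem 2 shows that this exponent is best possible. Beck [10] proved that the pigeonhole bound of Siegel's lemma is sharp. His result concerns the size of integer null vectors rather than their concentration probabilities.

In summary, when $n-d=\omega(\log d)$ and $\log n=o(d)$, binary measurements recover all inputs up to complexity $(1+o(1))\tau$ and typical inputs up to twice that level, and no further. Theorem 3 gives the order of the threshold in the remaining ranges. We have not determined the leading constant when $n-d=O(\log d)$, or the behavior at the jumps $\lambda=\lambda_i$.
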